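Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of Nonemptiness and Compactness of the Solution Set for Coercive Subinvex Multiobjective Problems with an Affine Kernel

A theorem of Wu, Chen, and Zou states that the weakly efficient solutions of a nondifferentiable multiobjective problem on a convex subset of $R^n$ form a nonempty compact set. The objectives are subinvex and locally Lipschitz with respect to a kernel $\eta$ that is affine in its first argument, continuous in its second, and zero on the diagonal. A coercivity condition and a closed-graph condition on the variable ordering cone are also imposed. A short direct proof is given, using only basic facts about convexity and Brouwer's theorem. The continuity assumption on $\eta$ turns out to be unnecessary.

## 1. Introduction

For multiobjective problems with invex-type objectives, weakly efficient solutions are usually obtained by first solving a vector variational-like inequality.

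In [1], Kazmi used such inequalities for differentiable preinvex functions, and in [2], Lee et al. gave further existence results in the differentiable case. In [3], Ansari and Yao treated subinvex functions through Minty and Stampacchia inequalities and a fixed-point theorem. In [4], Liu et al. applied the Fan–KKM theorem to nonsmooth problems in Banach spaces. In [5, Theorem 4.1], Wu et al. allowed the ordering cone to vary with the point and obtained nonemptiness and compactness of the solution set. Their argument, the only one known to us for this statement, uses closedness and local boundedness of the $\eta$-subdifferential, the Fan–KKM theorem, and an equivalence with a variational-like inequality derived by a Minty-type argument.

In this paper we prove their theorem, under slightly weaker hypotheses, without any of these tools (Theorem 4.1). An affine kernel vanishing on the diagonal has the form $\eta(x,y)=A_y(x-y)$. Subinvexity therefore makes the objectives convex on the feasible set, and the Lipschitz condition puts their ordinary subgradients at $y$ in the range of $A_y^{T}$. The coercivity condition then yields descent along a line segment, and one can work directly with the values of the objectives. No limit of $\eta$-subgradients is ever taken.

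The last step, which we write out in full, is Browder's partition-of-unity argument [6]. See Yannelis and Prabhakar [7] for the related theory of maximal elements, and László [8, Theorem 3.1] for its use in vector equilibrium problems with a fixed cone. Taking the convex hull of a compact set and finitely many further points is a standard device, also used in [5]. That results on invexity often reduce to familiar ones has been stressed by Zălinescu [9]. Our contribution is the reduction in Theorem 3.1 and the resulting short proof.

## 2. Preliminaries

Fix a nonempty convex set $K\subset R^n$, not necessarily closed, and maps $f=(f_1,\dots,f_m):R^n\to R^m$ and $\eta:R^n\times R^n\to R^n$. In [5], $m=n$. To each $y\in K$ is assigned a closed convex cone $C(y)$ with $R^m_+\subset C(y)\ne R^m$. We study the problem

$$\min_{x\in K} f(x). \tag{MOP}$$

Inequalities between vectors are componentwise. The set $-\operatorname{int}C(y)$ is open, convex, and invariant under multiplication by positive numbers. Moreover,

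$$0\notin-\operatorname{int}C(y),\qquad u\le v\in-\operatorname{int}C(y)\ \Longrightarrow\ u\in-\operatorname{int}C(y). \tag{2.1}$$

*Definition 2.1.* For $x,y\in K$, we say that $x$ dominates $y$, and write $x\prec y$, if $f(x)-f(y)\in-\operatorname{int}C(y)$. The weakly efficient solutions of (MOP) are the points of $K$ dominated by no point of $K$. They form the solution set $J$.

*Definition 2.2.* The $\eta$-subdifferential of $h:R^n\to R$ at $y$ is

$$\partial^\eta h(y)=\{\zeta\in R^n: h(x)-h(y)\ge\langle\zeta,\eta(x,y)\rangle\ \ \forall x\in R^n\}.$$

We call $h$ subinvex on $K$ if this set is nonempty for every $y\in K$.

*Definition 2.3.* We call $h:R^n\to R$ locally Lipschitz with respect to $\eta$ if every point has a neighborhood $V$ on which, for some $k>0$,

$$|h(x)-h(y)|\le k\|\eta(x,y)\|,\quad\forall x,y\in V. \tag{2.2}$$

Put $\partial^\eta f(y)=\prod_{i=1}^m\partial^\eta f_i(y)$. For $\zeta=(\zeta_1,\dots,\zeta_m)$ in this set and $v\in R^n$, we abbreviate $(\langle\zeta_1,v\rangle,\dots,\langle\zeta_m,v\rangle)$ to $\langle\zeta,v\rangle$.

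Recall that the convex hull $\operatorname{co}S$ of a compact set $S\subset R^n$ is compact [10, Theorem 17.2]. We quote only two other results.

**Lemma 2.4** (see [10, Theorems 10.1 and 23.4]). *A convex function $g:R^n\to R$ is continuous. For any $y,d\in R^n$, there is $p\in R^n$ such that*

$$\langle p,v\rangle\le g(y+v)-g(y)\quad\forall v\in R^n,\qquad \langle p,d\rangle=\lim_{t\downarrow0}\frac{g(y+td)-g(y)}{t}.$$

**Lemma 2.5** (see [11] (Brouwer's theorem)). *A continuous map of a nonempty compact convex subset of $R^n$ into itself has a fixed point.*

## 3. Relationships between Subinvexity and Convexity

This section contains everything that the main proof needs to know about $\eta$.

**Theorem 3.1.** *Assume that, for each $y\in K$, the map $\eta(\cdot,y)$ is affine on $R^n$ and $\eta(y,y)=0$. Assume that each $f_i$ is subinvex on $K$ and locally Lipschitz with respect to $\eta$. Then:*

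(i) *the restriction of each $f_i$ to $K$ is convex and continuous;*

(ii) *if $b,y\in K$ and $\langle\zeta,\eta(b,y)\rangle\in-\operatorname{int}C(y)$ for all $\zeta\in\partial^\eta f(y)$, then some point of the segment $[y,b]$ dominates $y$.*

*Proof.* (i) Let $g_i$ be the supremum of all affine functions lying below $f_i$ on $R^n$. For $y\in K$ and $\xi\in\partial^\eta f_i(y)$, the function $f_i(y)+\langle\xi,\eta(\cdot,y)\rangle$ is one of them, and its value at $y$ is $f_i(y)$. Hence $g_i$ is a real-valued convex function with $g_i\le f_i$ on $R^n$ and $g_i=f_i$ on $K$. It is continuous by Lemma 2.4.

(ii) There is a matrix $A$ with $\eta(y+v,y)=Av$ for all $v\in R^n$. Let $p_i$ be the vector given by Lemma 2.4 for $g_i$, the point $y$, and $d=b-y$. Then

$$\langle p_i,v\rangle\le g_i(y+v)-g_i(y)\le f_i(y+v)-f_i(y),\quad\forall v\in R^n. \tag{3.1}$$

By (2.2), the right-hand side vanishes for all small $v\in\ker A$. Using both $v$ and $-v$, we get $p_i\perp\ker A$, so $p_i=A^T\zeta_i$ for some $\zeta_i\in R^n$. Thus $\langle p_i,v\rangle=\langle\zeta_i,\eta(y+v,y)\rangle$, and (3.1) shows that $\zeta=(\zeta_1,\dots,\zeta_m)\in\partial^\eta f(y)$. Since $f_i=g_i$ on $[y,b]$, the choice of $p_i$ gives

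$$\lim_{t\downarrow0}\frac{f(y+t(b-y))-f(y)}{t}=\langle\zeta,\eta(b,y)\rangle\in-\operatorname{int}C(y).$$

As $-\operatorname{int}C(y)$ is an open cone, $y+t(b-y)\prec y$ for all small $t>0$. $\square$

## 4. Existence and Compactness of Solutions for (MOP)

We now prove the main theorem. The corollary and examples after it play no part in its proof.

**Theorem 4.1.** *In the setting of Section 2, assume that:*

(i) *$\eta(y,y)=0$ for every $y\in K$;*

(ii) *$\eta(\cdot,y)$ is affine on $R^n$ for every $y\in K$;*

(iii) *the map $W(y)=R^m\setminus(-\operatorname{int}C(y))$ has a closed graph in $K\times R^m$;*

(iv) *each $f_i$ is subinvex on $K$ and locally Lipschitz with respect to $\eta$;*

(v) *there are nonempty compact sets $B,D\subset K$ such that every $y\in K\setminus D$ admits $b\in B$ with*

$$\langle\zeta,\eta(b,y)\rangle\in-\operatorname{int}C(y),\quad\forall\zeta\in\partial^\eta f(y).$$

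*Then the solution set $J$ of* (MOP) *is nonempty and compact.*

*Proof.* For $x\in K$, let $U_x=\{y\in K:x\prec y\}$. The set $K\setminus U_x$ is the preimage of the graph of $W$ under $y\mapsto(y,f(x)-f(y))$. Hence $U_x$ is open in $K$, by (iii) and Theorem 3.1(i). By (v) and Theorem 3.1(ii),

$$\text{every } y\in K\setminus D \text{ is dominated by a point of } \operatorname{co}(B\cup\{y\}). \tag{4.1}$$

Therefore $J=D\setminus\bigcup_{x\in K}U_x$, which is compact.

Suppose that $J=\emptyset$. Then $D\subset\bigcup_{x\in F}U_x$ for some finite $F\subset K$. Let $N=\operatorname{co}(B\cup F)$, a nonempty compact convex subset of $K$. Every $y\in N$ is dominated by a point of $N$: use $F$ if $y\in D$, and (4.1) otherwise. By compactness, $N\subset U_{x_1}\cup\dots\cup U_{x_r}$ for some $x_1,\dots,x_r\in N$.

Each set $K\setminus U_{x_j}$ is closed in $K$ and contains $x_j$. So $w_j(y)=\operatorname{dist}(y,K\setminus U_{x_j})$ is continuous on $N$ and is positive exactly when $x_j\prec y$. Put $\lambda_j=w_j/(w_1+\dots+w_r)$ on $N$. By Lemma 2.5, there is $y\in N$ with $y=\sum_j\lambda_j(y)x_j$. The convexity of the $f_i$ on $K$ and of the set $-\operatorname{int}C(y)$ gives

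$$0\le\sum_{j:\,x_j\prec y}\lambda_j(y)\bigl(f(x_j)-f(y)\bigr)\in-\operatorname{int}C(y),$$

contrary to (2.1). $\square$

Theorem 4.1 of [5] is the case $m=n$ and $B=D$, with the additional assumption that $\eta$ is continuous in its second argument. The next example shows that this case already implies Brouwer's theorem for a simplex, so a tool of that strength cannot be avoided.

*Example 4.2.* Let $K=B=D=\operatorname{co}\{e_1,\dots,e_n\}$ be the standard simplex, and let $\varphi:K\to K$ be continuous. Take $m=n$ and

$$\eta(x,y)=x-y,\qquad f_i(x)=\|x-e_i\|^2,\qquad C(y)=\{v:\langle\varphi(y),v\rangle\ge0\}.$$

Here $W(y)=C(y)$, and conditions (i)–(v) hold. Since

$$\langle\varphi(y),f(x)-f(y)\rangle=\|x-\varphi(y)\|^2-\|y-\varphi(y)\|^2,$$

$J$ is exactly the set of fixed points of $\varphi$.

**Corollary 4.3.** *Assume* (ii)–(iv) *of Theorem 4.1, and let $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$. Let $B,D\subset K$ be nonempty compact sets such that every $y\in K\setminus D$ admits $b\in B$ and $\xi\in\partial^\eta f(b)$ with $\langle\xi,\eta(b,y)\rangle\in-\operatorname{int}C(y)$. Then $J$ is nonempty and compact.*

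*Proof.* Skew-symmetry gives (i). For $y,b,\xi$ as in the statement and any $\zeta\in\partial^\eta f(y)$,

$$\langle\zeta,\eta(b,y)\rangle\le f(b)-f(y)\le-\langle\xi,\eta(y,b)\rangle=\langle\xi,\eta(b,y)\rangle.$$

So (v) follows from (2.1), and Theorem 4.1 applies. $\square$

Corollary 4.3 recovers the second principal existence result of [5], Theorem 4.6, with no openness or continuity assumption on $\eta$. We have taken $\xi$ in $\partial^\eta f(b)$, as the proof in [5] does. The printed statement has $\partial^\eta f(y)$ instead. This must be a misprint, since that version is false.

*Example 4.4.* Let $K=R\times[0,1]$, $\eta(x,y)=x-y$, $f_1(x)=f_2(x)=|x_2|$, $C\equiv R^2_+$, and $B=D=\{0\}\times[0,1]$. If $y_2>0$, take $b=(0,0)$ and $\xi_1=\xi_2=(0,1)$. If $y_2=0$, take $b=(0,1)$ and $\xi_1=\xi_2=(0,-1)$. In both cases $\xi\in\partial^\eta f(y)$ and $\langle\xi,b-y\rangle\in-\operatorname{int}R^2_+$. Yet $J=R\times\{0\}$ is unbounded.

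*Remark 4.5.* The proof of [5, Theorem 4.1] uses local boundedness of $\partial^\eta f_i$ and the fact that weakly efficient solutions solve the variational-like inequality. These are stated in [5, Theorems 3.1(iv) and 3.4] for an open map $\eta$, and the second also requires skew-symmetry. Neither property is assumed in [5, Theorem 4.1], and the subdifferentials in [5, Example 4.2] are in fact unbounded. The proof above requires neither property, so it also closes this gap.
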